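# Cascading Bandits: The Price of Checking Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits, an agent learns to recommend $K$ of $L$ items from first clicks. Regret $O(L\log n)$ is possible because items are assumed to attract the user independently. We ask what happens when this assumption is true but the agent may not rely on it, and must be consistent under every joint distribution of attractions. We characterize the optimal regret on independent instances by the size of a certificate of optimality, and give an optimistic algorithm that adapts to the smallest certificate. On the standard problem with two attraction probabilities, the optimal regret is $\Theta(L^{d}\log n)$, apart from a possible $\log L$ factor at finitely many parameter values. The integer $d$ is determined exactly by a moment problem. It is one precisely when a union bound rules out all suboptimal lists. For long lists, a fixed gap, and suboptimal attraction probability $q\le 1/2$, it is $2Kq+O(\sqrt K)$, about twice the expected number of attractive items in a list of suboptimal items.

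## 1. Introduction

A user in the *cascade model* reads a list from the top and stops at the first item that attracts them (Craswell et al., 2008). Kveton et al. (2015) turned this model into a learning problem in two steps. They first defined a *generalized cascading bandit*, where the attractions have an arbitrary joint distribution. They then assumed independence and obtained regret $O(L\log n)$ in $n$ steps. Their algorithms and their lower bound both take independence as known.

In this paper, we ask how much that knowledge is worth. We call an algorithm *robust* if it is consistent on all generalized cascading bandits, and we study its regret when the items happen to be independent. Such an algorithm can find the $K$ most attractive items quickly. It must then make sure that no group of weaker items does better by appealing to different users.

The case $K=2$ shows the difficulty. Let two items have attraction probability $p$ and all others $q<p$, where $q\le 1/2$. Two weak items with disjoint audiences would attract a fraction $2q$ of the users. If $2q<1-(1-p)^2$, this is harmless. If $2q>1-(1-p)^2$, any of about $L^2/2$ pairs could be the best list, and the agent has to try them. For longer lists, the question is how many weak items must be tried together. Treating every list as an arm gives regret $O(L^K\log n)$, while the known lower bound for cascading bandits is $\Omega(L\log n)$. To our knowledge, the correct power of $L$ has not been studied.

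We make four contributions. First, we propose a robust algorithm, CascadeLP-UCB, and bound its regret at every horizon by the size of the smallest certificate of optimality. Second, we prove a lower bound in the same quantity for every robust algorithm and every independent instance. Third, we determine the exact power of $L$ on the lower bound problem of Kveton et al. (2015), for all of its parameters. Finally, we show that for long lists this power is about $\min\{2Kq,K\}$. This step also shows that a lower bound of Benjamini et al. (2012) on limited independence is asymptotically tight.

Section 2 recalls cascading bandits, and Section 3 introduces our problem and algorithm. Section 4 contains the analysis, which Section 5 illustrates on examples. Section 6 discusses earlier work, and Section 7 lists open questions.

## 2. Background

A generalized cascading bandit has a ground set $E=\{1,\dots,L\}$, a list length $K<L$, and a distribution $P$ on $\{0,1\}^E$. At time $t$, the agent recommends a list $\mathbf A_t$ of $K$ distinct items, and weights $\mathbf w_t\sim P$ are drawn independently of everything before. Item $e$ is attractive if $\mathbf w_t(e)=1$. The agent observes the position $\mathbf C_t$ of the first attractive item, with $\mathbf C_t=\infty$ if there is none. A click earns reward one. We identify a list with its set of items when the order is irrelevant.

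The *miss probability* of $S\subseteq E$ is
$$g(S)=P(\mathbf w(e)=0\text{ for all }e\in S).$$
We write $g_Q$ for the same function under a measure $Q$, and $P_S$ for the marginal of $P$ on $S$. By inclusion-exclusion, the miss probabilities of the subsets of $S$ determine $P_S$. An optimal list $A^*$ has the smallest miss probability $g^*=g(A^*)$, and the regret is
$$R(n)=\sum_{t=1}^n\mathbb E[g(\mathbf A_t)-g^*].$$
Let $\gamma$ be the smallest value of $g(A)-g^*$ over suboptimal lists $A$.

By a *cascading bandit* we mean an instance with independent weights whose means satisfy
$$1>\bar w(1)\ge\dots\ge\bar w(K)>\bar w(K+1)\ge\dots\ge\bar w(L)>0 .$$
Then $A^*=\{1,\dots,K\}$, and the other items are called suboptimal. Let $\Delta_e=\bar w(K)-\bar w(e)$. Replacing an optimal item by a suboptimal item $e$ multiplies the miss probability by at least $1+\Delta_e/(1-\bar w(K))$. Hence
$$\frac{g(A)}{g^*}\ge 1+\sum_{e\in A\setminus A^*}\frac{\Delta_e}{1-\bar w(K)}. \tag{1}$$

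Our main example is the problem $B_{\rm LB}(L,K,p,\Delta)$ of Kveton et al. (2015). Its optimal items have attraction probability $p$, and its suboptimal items have attraction probability $q=p-\Delta$.

## 3. Robust Cascading Bandits

### 3.1. Setting

The agent knows $L$ and $K$, and nothing about $P$. For $\beta\in[0,1)$, an algorithm is *$\beta$-robust* if $R(n)=o(n^\alpha)$ for every distribution $P$ on $\{0,1\}^E$ and every $\alpha>\beta$. It is *robust* if it is $0$-robust. We evaluate such algorithms on cascading bandits, where we write
$$\rho=\liminf_{n\to\infty}\frac{R(n)}{\log n}.$$

### 3.2. Algorithm

Without independence, the click rate of an item depends on the items above it. We therefore keep statistics on sets. A nonempty set $S$ is *observed* at time $t$ if it consists of the first $|S|$ items of $\mathbf A_t$. In that case, $\mathbb 1\{\mathbf C_t>|S|\}$ is a Bernoulli sample with mean $g(S)$, whatever $P$ is.

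Let $\mathbf T_t(S)$ be the number of observations of $S$ in $t$ steps, and $\hat{\mathbf g}_s(S)$ be the average of the first $s$ of them. Let
$$\ell_t=K\log L+2\log t,\qquad c_{t,s}=\sqrt{\ell_t/s},\qquad c_{t,0}=\infty .$$
A distribution $Q$ on $\{0,1\}^A$ is *plausible* at time $t$ if
$$\big|g_Q(S)-\hat{\mathbf g}_{\mathbf T_{t-1}(S)}(S)\big|\le c_{t,\mathbf T_{t-1}(S)}$$
for every previously observed $S\subseteq A$. The index $\mathbf U_t(A)$ is the maximum of $1-g_Q(A)$ over plausible $Q$, or one if no $Q$ is plausible.

> **Algorithm 1: CascadeLP-UCB.** For $t=1,2,\dots$:
> 1. Choose a set of $K$ items with the largest index $\mathbf U_t$.
> 2. Recommend these items in a uniformly random order and observe $\mathbf C_t$.
> 3. Update the statistics of the $K$ observed sets.

Each index is a linear program in $2^K$ variables, so a step takes time polynomial in $L$ for fixed $K$. The shuffling does not change the reward. It ensures that each nonempty subset of the chosen items is observed with probability at least $2^{-K}$.

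## 4. Analysis

We define certificates in Section 4.1. We show that their size bounds the regret from above in Section 4.2 and from below in Section 4.3. We compute this size in Section 4.4 and discuss the consequences in Section 4.5.

### 4.1. Certificates

Suppose that $A^*$ is unique. Let $\mathcal F$ be a family of sets of at most $K$ items, none contained in $A^*$. Let $\mathcal F^+$ be $\mathcal F$ together with all subsets of $A^*$, which can be observed without regret. A distribution $Q$ on $\{0,1\}^A$ *agrees with* $\mathcal F$ if $g_Q(S)=g(S)$ for all $S\in\mathcal F^+$ with $S\subseteq A$. Let $u_{\mathcal F}(A)$ be the minimum of $g_Q(A)$ over such $Q$.

For real $\varepsilon$, we call $\mathcal F$ an *$\varepsilon$-certificate* if
$$u_{\mathcal F}(A)>g^*+\varepsilon\quad\text{for all lists }A\ne A^*.$$
Let $\tau(\varepsilon)$ be the smallest size of an $\varepsilon$-certificate, or $\infty$ if there is none. This function is nondecreasing. We write $\tau=\tau(0)$.

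Every item outside $A^*$ belongs to a member of any $0$-certificate, since otherwise $Q$ could make that item always attractive. Also, the family of all suboptimal lists is a $0$-certificate. Therefore
$$(L-K)/K\le\tau\le L^K. \tag{2}$$

Our first lemma shows that a certificate tolerates estimation errors. Let $\mu$ be the minimum of $P_A(w)$ over all lists $A$ and $w\in\{0,1\}^A$. In a cascading bandit, $\mu\ge\min\{\bar w(L),1-\bar w(1)\}^K$.

**Lemma 1.** *Let $\mathcal F$ be an $\varepsilon$-certificate with $\varepsilon>0$, and let $A\neq A^*$. If a distribution $Q$ on $\{0,1\}^A$ satisfies $|g_Q(S)-g(S)|\le 2^{-K}\mu\varepsilon$ for all $S\in\mathcal F^+$ with $S\subseteq A$, then $g_Q(A)>g^*$.*

The second lemma relates certificates to limited independence. In a cascading bandit, call a distribution on $\{0,1\}^U$ *$d$-wise independent* if it has marginal $P_S$ on every $S\subseteq U$ with $|S|\le d$. Let $z_d(U)$ be the smallest miss probability of $U$ under such a distribution. For nonempty $U$, we have $z_0(U)=0$, and $z_d(U)=g(U)$ when $d\ge|U|$.

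**Lemma 2.** *Consider a cascading bandit and an integer $d\ge1$.*

*(a) If $g(A\cap A^*)\,z_d(A\setminus A^*)>g^*+\varepsilon$ for all $A\ne A^*$, then $\tau(\varepsilon)\le 6^K(L/K)^d$.*

*(b) Let $V$ be a set of at least $K$ suboptimal items and $1\le m\le K$. If $g(\{1,\dots,K-m\})\,z_{d-1}(U)\le g^*-\varepsilon$ for all $U\subseteq V$ of size $m$, then $\tau(-\varepsilon)\ge(|V|/K)^d$.*

Both lemmas are proved in Appendix B.

### 4.2. Upper Bounds

**Theorem 1.** *For every $P$ with a suboptimal list, the regret of CascadeLP-UCB satisfies*
$$R(n)\le\binom LK\left(\frac{4\ell_n}{\gamma}+1\right)+2,$$
*so the algorithm is robust. If $A^*$ is unique and $\mu>0$, then for every $\varepsilon>0$,*
$$R(n)\le\frac{5\cdot 8^K}{\mu^2\varepsilon^2}\,\big(\tau(\varepsilon)+2^K\big)\,\ell_n+2 .$$

*Proof.* Appendix A.1 gives the details, in three steps. First, the confidence intervals fail at most twice in expectation. Second, when they hold, Lemma 1 shows that a chosen suboptimal list contains a rarely observed set from $\mathcal F^+$, where $\mathcal F$ is a smallest certificate. Third, the shuffling observes that set with probability at least $2^{-K}$. ∎

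The algorithm knows neither $\varepsilon$ nor the certificate. The theorem does not require independence.

### 4.3. Lower Bounds

The results of this section hold even if the agent observes the weights of all recommended items.

**Theorem 2.** *On any cascading bandit, any $\beta$-robust algorithm satisfies, for all $\varepsilon\in(0,1)$,*
$$\text{(a)}\quad\rho\ge\frac{(1-\beta)\,\gamma\,\tau(-\varepsilon)}{4^K\log(1/\varepsilon)},\qquad\qquad\text{(b)}\quad\rho\ge\frac{(1-\beta)\,\gamma\,\tau}{2\cdot4^K\log(4\tau/g^*)} .$$

*Proof.* See Appendix A.2. If the regret is small, the sets that are often recommended are too few to form a certificate. We can then correlate the items of one list so that it beats $A^*$, in a way that the agent rarely has a chance to notice. ∎

The two theorems show that CascadeLP-UCB is nearly optimal on each independent instance.

**Corollary 1.** *Fix $K$ and a finite set $W\subset(0,1)$. There is a constant $C$ such that, for every $L$ and every cascading bandit with $\bar w\in W^L$, CascadeLP-UCB has $R(n)\le C\tau\log n$ for all $n\ge2$, and every robust algorithm has $\rho\ge\tau/(C\log(2\tau))$.*

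*Proof.* The number $u_{\mathcal F}(A)-g^*$ depends only on the attraction probabilities in $A\cup A^*$ and on which subsets of $A$ lie in $\mathcal F^+$. So it takes values in a finite set determined by $K$ and $W$. If $\varepsilon$ is half of the smallest positive value, then $\tau(\varepsilon)=\tau$. The numbers $\mu$, $\gamma$, and $g^*$ are also bounded below in terms of $K$ and $W$.

For $n\ge L$, we apply Theorem 1 with $\ell_n\le(K+2)\log n$. For $n<L$, (2) gives $R(n)\le L\le2K\tau$. The lower bound is Theorem 2(b). ∎

Our next bound is only linear in $L$, but it has no hidden constants.

**Proposition 1.** *On any cascading bandit, any robust algorithm satisfies*
$$\rho\ge\sum_{e=K+1}^L\frac{\Delta_e}{D_{\rm KL}(\bar w(e)\,\|\,\bar w(K))}.$$

The proof is in Appendix A.3.

### 4.4. The Exponent

In $B_{\rm LB}$, write $z(m,d)=z_d(U)$ for a set $U$ of $m$ suboptimal items. This is the smallest probability that $m$ bits with mean $q$ are all zero, given that any $d$ of them are independent. Define the thresholds
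$$p_d=1-\min_{1\le m\le K}z(m,d)^{1/m}.$$
They depend only on $K$ and $q$, and $1=p_0\ge p_1\ge\dots\ge p_K=q$. The *exponent* of the problem is the integer $d^*\in\{1,\dots,K\}$ such that
$$p_{d^*}<p\le p_{d^*-1}.$$

**Theorem 3.** *Fix $K$ and $0<q<p<1$. There is a constant $C$ such that, for all $L\ge2K$, the following hold on $B_{\rm LB}(L,K,p,p-q)$. CascadeLP-UCB has*
$$R(n)\le C\,L^{d^*}\log n\quad\text{for all }n\ge2 .$$
*If $p\ne p_{d^*-1}$, every $\beta$-robust algorithm has*
$$\rho\ge(1-\beta)\,L^{d^*}/C .$$
*If $p=p_{d^*-1}$, the same holds with $C\log L$ in place of $C$.*

*Proof.* Let $d=d^*$. For any $1\le m\le K$,
$$(1-p)^{K-m}z(m,d)\ge(1-p)^{K-m}(1-p_d)^m\ge g^*+(1-p)^{K-1}(p-p_d).$$
So Lemma 2(a) applies with $\varepsilon=(1-p)^{K-1}(p-p_d)/2$. Theorem 1 gives the upper bound for $n\ge L$, and $R(n)\le L$ otherwise.

Now let $m$ attain the minimum in the definition of $p_{d-1}$, and let $\varepsilon'=(1-p)^{K-1}(p_{d-1}-p)\ge0$. Then
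$$(1-p)^{K-m}z(m,d-1)=(1-p)^{K-m}(1-p_{d-1})^m\le g^*-\varepsilon'.$$
By Lemma 2(b), $\tau(-\varepsilon')\ge(L/K-1)^d$. We apply Theorem 2(a) if $\varepsilon'>0$. If $\varepsilon'=0$, we apply Theorem 2(b) and (2). ∎

It remains to find out how large the exponent is. The next two lemmas locate the point where limited independence stops forcing a positive miss probability. The first is Selberg's lower bound sieve (Selberg, 1991), written for Bernoulli variables with unequal means.

**Lemma 3.** *In a cascading bandit, let $\mathbf X=\sum_{e\in U}\mathbf w(e)$ and $\lambda=\mathbb E\mathbf X$. For every integer $r>\lambda$,*
$$z_{2r-1}(U)\ge g(U)\,\frac{r-\lambda}{\mathbb E(r-\mathbf X)_+}.$$

**Lemma 4.** *If $q\le1/2$, $r\ge1$ is an integer, and $mq\ge(\sqrt r+1)^2$, then $z(m,2r-1)=0$. If $q\ge1/2$, then $z(m,m-1)=0$.*

We prove both in Appendix B. They yield bounds for arbitrary attraction probabilities.

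**Theorem 4.** *Consider any cascading bandit.*

*(a) Let $\Delta=\Delta_{K+1}$ and $\lambda=\sum_{e=K+1}^{\min\{2K,L\}}\bar w(e)$. Then*
$$\tau\!\left(\frac{g^*\Delta}{3K}\right)\le6^K\,(L/K)^{\,2\lambda+1+1/\sqrt{2\Delta}} .$$

*(b) Suppose that $M\ge K$ suboptimal items have attraction probability at least $q$. If $q\le1/2$, then*
$$\tau(-g^*)\ge(M/K)^{\,2Kq-4\sqrt{Kq}} .$$
*If $q\ge1/2$, then $\tau(-g^*)\ge(M/K)^K$.*

**Theorem 5.** *The exponent of $B_{\rm LB}$ has the following properties.*

*(a) $d^*=1$ if and only if $Kq<1-(1-p)^K$.*

*(b) If $q\le1/2$, then*
$$2Kq-4\sqrt{Kq}\le d^*\le2Kq+1+1/\sqrt{2\Delta}.$$

*(c) If $q\ge1/2$, then $d^*=K$.*

*(d) If $p=1/K$ and $\Delta=\delta/K$, then as $\delta\to0$, uniformly in $K\ge2$,*
$$d^*=(1+o(1))\min\left\{K,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\right\}.$$

The proofs are in Appendices A.4 and A.5.

### 4.5. Discussion

When independence is known, longer lists reduce the regret (Kveton et al., 2015). Robustness reverses this. Fix $q\le1/2$ and $p>q$. By Theorems 1, 2(a), and 4, for all $K$ and $L\ge2K$, the best coefficient of $\log n$ on $B_{\rm LB}$ lies between
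$$2^{-O(K)}(L/K)^{2Kq-4\sqrt{Kq}}\qquad\text{and}\qquad2^{O(K)}(L/K)^{2Kq+O(1)} .$$
The leading term of the exponent does not involve the gap.

When attractions are rare, the agent is far from having to try all lists. Kveton et al. (2015) assess their bounds at $p=1/K$. There, by Theorem 5(d) and its proof, the exponent is bounded in terms of the relative gap $\Delta/p$ alone, however long the list is.

Relaxing robustness helps little, because the lower bounds lose only a factor of $1-\beta$. Suppose that $d^*\ge2$ and $p$ is not a threshold. Any algorithm with $\rho=O(L)$ on $B_{\rm LB}$ then has regret at least $n^{1-O(L^{1-d^*})}$ on some correlated instance, for infinitely many $n$.

Kveton et al. (2015) also observed that placing less promising items first lowers the regret. When independence is known, the optimal coefficient is the sum in Proposition 1 times $\prod_{i<K}(1-\bar w(i))$, and it is attained by exploring in the first position (Combes et al., 2015). Proposition 1 shows that a robust algorithm loses this entire factor, whatever order it uses.

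## 5. Examples

We report no simulations. Instead, we evaluate the exponent at the parameters in the experiments of Kveton et al. (2015), where $p=0.2$.

| $K$ | $\Delta$ | $Kq$ | $1-(1-p)^K$ | $d^*$ |
|---|---|---|---|---|
| 2 | 0.15 | 0.10 | 0.36 | 1 |
| 4 | 0.15 | 0.20 | 0.59 | 1 |
| 8 | 0.15 | 0.40 | 0.83 | 1 |
| 2 | 0.075 | 0.25 | 0.36 | 1 |
| 4 | 0.075 | 0.50 | 0.59 | 1 |
| 8 | 0.075 | 1.00 | 0.83 | 3 |

The first five rows follow from Theorem 5(a). In these problems, robustness is compatible with regret linear in $L$.

In the last row, $q=1/8$. Take eight suboptimal items. Let all of them be attractive with probability $1/64$, exactly one uniformly chosen item with probability $7/8$, and none with probability $7/64$. These weights are pairwise independent with mean $1/8$. Since $7/64<0.8^8$, we have $d^*>2$. Lemma 3 with $r=2$ gives
$$z(m,3)\ge\frac{2-m/8}{2+m/7},$$
which exceeds $0.8^m$ for all $1\le m\le8$. So $d^*=3$. Halving the gap at $K=8$ changes the optimal regret from linear in $L$ to cubic.

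## 6. Related Work

For independent items, Combes et al. (2015) found the optimal asymptotic regret and Vial et al. (2022) found the minimax rate up to logarithmic factors. Zoghi et al. (2017) and Lattimore et al. (2018) allow more general click models, in which the most attractive items still form the best list. Ranked bandits (Radlinski et al., 2008; Streeter & Golovin, 2008) allow arbitrary dependence, but compete with a $1-1/\mathrm e$ fraction of the optimal reward. None of these guarantees is robustness in our sense.

The closest work is that of Simchowitz et al. (2016) on best-of-$K$ bandits. They plant one dependent set among independent ones, with a gap exponentially small in $K$, and show that the agent must consider all $\binom LK$ sets. They ask whether low-order statistics can avoid this search when the gaps are moderate. Their algorithm for independent arms assumes independence. Our alternative distributions extend their planted construction to all orders of dependence. Our results answer their question on independent instances, and identify the order that is needed.

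Our lower bounds use the change of measure of Lai & Robbins (1985). The general theory of structured bandits expresses the optimal coefficient of $\log n$ as an optimization problem (Graves & Lai, 1997; Combes et al., 2017). Here that problem has a variable for each list and a constraint for each alternative distribution, and the theory does not say how its value grows with $L$.

Linear programming bounds on the probability of a union go back to Hailperin (1965), and Prékopa (1988) described the extremal solutions in the symmetric case. Benjamini et al. (2012) studied the least $m$ such that $z(m,d)=0$. For $q\le1/2$ and odd $d$, they proved that it is at least $(d+1)/(2q)$. They gave an upper bound of $O((d/q)\log(1/q))$ when $1/q$ is a prime power. Lemma 4 shows that this least $m$ is $(1+O(d^{-1/2}))\,d/(2q)$ for all $q\le1/2$. The case $q\ge1/2$ of Lemma 4 is in their paper and in Simchowitz et al. (2016).

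The Poisson limit of this moment problem is a model problem in sieve theory, studied by Selberg (1991) and Brady (2017). The weights in Lemma 3 are Selberg's. Lemma 4 is a binomial analogue of Brady's bound for the model problem, and we take from that work the idea of treating the extremal polynomials as a quadratic form.

## 7. Conclusions

We have determined how the regret of a robust algorithm grows with the number of items when the cascade model is correct. The agent must test suboptimal items in groups of size $d^*$, and optimism with shuffled lists does so without being told $d^*$. For long lists, the group size is about $\min\{2Kq,K\}$.

Our results have limits. The lower bounds are asymptotic in $n$. The constants depend on the attraction probabilities and are at least exponential in $K$, and a $\log L$ gap remains at the thresholds. CascadeLP-UCB also enumerates all lists. It is open whether a robust algorithm can have regret and running time polynomial in $K$ on independent instances with a bounded exponent. A matching lower bound for Theorem 1 on correlated instances is also not provided by our analysis.

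## References

- Benjamini, I., Gurel-Gurevich, O., and Peled, R. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
- Brady, Z. *Sieves and Iteration Rules*. PhD thesis, Stanford University, 2017.
- Combes, R., Magureanu, S., Proutiere, A., and Laroche, C. Learning to rank: Regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.
- Combes, R., Magureanu, S., and Proutiere, A. Minimal exploration in structured stochastic bandits. *NIPS*, 2017.
- Craswell, N., Zoeter, O., Taylor, M., and Ramsey, B. An experimental comparison of click position-bias models. *WSDM*, 2008.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Hailperin, T. Best possible inequalities for the probability of a logical function of events. *Amer. Math. Monthly*, 1965.
- Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.
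- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Prékopa, A. Boole-Bonferroni inequalities and linear programming. *Oper. Res.*, 1988.
- Radlinski, F., Kleinberg, R., and Joachims, T. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
- Selberg, A. Lectures on sieves. In *Collected Papers*, Vol. II. Springer, 1991.
- Simchowitz, M., Jamieson, K., and Recht, B. Best-of-$K$ bandits. *COLT*, 2016.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
- Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. Minimax regret for cascading bandits. *NeurIPS*, 2022.
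- Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C., and Wen, Z. Online learning to rank in stochastic click models. *ICML*, 2017.

## A. Proofs of Main Theorems

### A.1. Proof of Theorem 1

The list at time $t$ is chosen before $\mathbf w_t$ is drawn. So the successive observations of any set $S$ are i.i.d. with mean $g(S)$. Call time $t$ *good* if all confidence intervals at that time contain their true values. There are at most $L^K$ nonempty sets of at most $K$ items. By Hoeffding's inequality and a union bound, time $t$ is not good with probability at most $2tL^K\exp(-2\ell_t)\le t^{-3}$. Such times contribute at most $2$ to the regret.

At a good time, $P_A$ is plausible for every $A$, and so $\mathbf U_t(\mathbf A_t)\ge\mathbf U_t(A^*)\ge1-g^*$. Hence some distribution $Q$ on $\{0,1\}^{\mathbf A_t}$ satisfies
$$g_Q(\mathbf A_t)\le g^*,\qquad|g_Q(S)-g(S)|\le2c_{t,\mathbf T_{t-1}(S)}\quad\text{for all nonempty }S\subseteq\mathbf A_t. \tag{3}$$

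Suppose that $\mathbf A_t=A$ has gap $\gamma_A=g(A)-g^*>0$. Taking $S=A$ in (3) gives $\mathbf T_{t-1}(A)\le4\ell_n/\gamma_A^2$. The set $A$ is observed whenever it is chosen. So it is chosen at most $4\ell_n/\gamma_A^2+1$ good times, which proves the first bound.

For the second bound, assume that $\tau(\varepsilon)$ is finite and let $\mathcal F$ be a smallest $\varepsilon$-certificate. Put $\eta=2^{-K}\mu\varepsilon$ and $N=\lceil4\ell_n/\eta^2\rceil\le5\ell_n/\eta^2$. Suppose that $t$ is good and $\mathbf A_t\ne A^*$. By (3) and Lemma 1, some nonempty $S\in\mathcal F^+$ with $S\subseteq\mathbf A_t$ has $2c_{t,\mathbf T_{t-1}(S)}>\eta$, and hence $\mathbf T_{t-1}(S)<N$.

All of this is determined before the list is shuffled. So with conditional probability at least $1/\binom K{|S|}\ge2^{-K}$, the sum
$$\sum_{\emptyset\ne S\in\mathcal F^+}\min\{\mathbf T_t(S),N\}$$
increases at time $t$. The sum never decreases and never exceeds $(\tau(\varepsilon)+2^K)N$. Therefore the expected number of good times with a suboptimal list is at most $2^K(\tau(\varepsilon)+2^K)N$. Each costs at most one. ∎

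### A.2. Proof of Theorem 2

We start with a standard fact. Let $A^*$ be suboptimal under a distribution $P'$, and let
$$D_n=\sum_{t=1}^n\mathbb E\big[D_{\rm KL}(P_{\mathbf A_t}\|P'_{\mathbf A_t})\big],$$
where the expectation is under $P$. Then every $\beta$-robust algorithm has
$$\liminf_{n\to\infty}D_n/\log n\ge1-\beta. \tag{4}$$
Indeed, by the chain rule and data processing, $D_n$ bounds the divergence between the laws of the history under $P$ and $P'$. Let $G$ be the event that $A^*$ is chosen fewer than $n/2$ times. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives
$$\Pr\nolimits_P(G)+\Pr\nolimits_{P'}(G^c)\ge\tfrac12\exp(-D_n).$$
By Markov's inequality, both probabilities are $o(n^{\alpha-1})$ for every $\alpha>\beta$. This proves (4).

**Part (a).** Write $k=\tau(-\varepsilon)$. We may assume that $k\ge1$ and $\rho<\infty$. Fix $\sigma>\rho/\gamma$. For infinitely many $n$, the expected number of times $t\le n$ with $\mathbf A_t\neq A^*$ is at most $\sigma\log n$. We consider only these $n$.

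Let $N_n(S)$ be the expected number of times $t\le n$ with $S\subseteq\mathbf A_t$, and let
$$\mathcal F_n=\big\{S\not\subseteq A^*:\ N_n(S)>2^K\sigma\log n/k\big\}.$$
Since $\sum_{S\not\subseteq A^*}N_n(S)\le2^K\sigma\log n$, we have $|\mathcal F_n|<k$. We pass to a subsequence on which $\mathcal F_n$ is a fixed family $\mathcal F$. Note that $\mathcal F^+$ is closed under taking subsets.

The family $\mathcal F$ is too small to be a $(-\varepsilon)$-certificate. So there are a list $A\ne A^*$ and a distribution $Q$ that agrees with $\mathcal F$ and has $g_Q(A)\le g^*-\varepsilon$. By closure under subsets, $Q_S=P_S$ for all $S\in\mathcal F^+$ with $S\subseteq A$. Define
$$P'=\big((1-\varepsilon)Q+\varepsilon P_A\big)\otimes P_{E\setminus A}.$$
Because $P$ is a product, $P'_B=P_B$ for every list $B$ with $B\cap A\in\mathcal F^+$. In particular, $g_{P'}(A^*)=g^*$. Moreover, $g_{P'}(A)<g_Q(A)+\varepsilon\le g^*$. So (4) applies.

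Since $P'\ge\varepsilon P$, every step contributes at most $\log(1/\varepsilon)$ to $D_n$. A step contributes only if $\mathbf A_t\cap A\notin\mathcal F^+$. The expected number of such steps is at most
$$\sum_{S\subseteq A,\ S\notin\mathcal F^+}N_n(S)\le4^K\sigma\log n/k. \tag{5}$$
Thus $1-\beta\le4^K\sigma\log(1/\varepsilon)/k$. We let $\sigma\downarrow\rho/\gamma$.

**Part (b).** We repeat the construction with $k=\tau$ and obtain $A$ and $Q$ with $g_Q(A)\le g^*$. Let $Q^1$ have marginal $P_{A\cap A^*}$ on $A\cap A^*$ and make all items of $A\setminus A^*$ attractive. Put $\theta=1/(4\tau)$ and
$$P'=\big((1-\theta)Q+\theta g^*P_A+\theta(1-g^*)Q^1\big)\otimes P_{E\setminus A}.$$
Then $P'_{A^*}=P_{A^*}$ and $g_{P'}(A)\le(1-\theta)g^*+\theta g^*g(A)<g^*$. So (4) applies again.

A step with $\mathbf A_t=A^*$ contributes nothing to $D_n$. Any other step with $\mathbf A_t\cap A\in\mathcal F^+$ has $P'_{\mathbf A_t}\ge(1-\theta)P_{\mathbf A_t}$ and contributes at most $-\log(1-\theta)\le2\theta$. The remaining steps are counted in (5). Each contributes at most $\log(4\tau/g^*)$, because $P'\ge\theta g^*P$. Therefore
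$$1-\beta\le\frac\sigma\tau\left(\frac12+4^K\log\frac{4\tau}{g^*}\right)\le\frac{2\cdot4^K\sigma}{\tau}\log\frac{4\tau}{g^*},$$
and we again let $\sigma\downarrow\rho/\gamma$. ∎

### A.3. Proof of Proposition 1

Let $b=\prod_{i<K}(1-\bar w(i))$. Fix a suboptimal item $e$ and $v\in(\bar w(K),1)$. Let $P'$ be the same as $P$, except that item $e$ is attractive with probability $v$ when none of the items $1,\dots,K-1$ is attractive. Under $P'$, the list $\{1,\dots,K-1,e\}$ beats $A^*$.

Lists without $e$ have the same marginals under $P$ and $P'$. For any other list, the divergence is at most $D_{\rm KL}(P\|P')=b\,D_{\rm KL}(\bar w(e)\|v)$. We apply (4) and let $v\downarrow\bar w(K)$, which gives
$$\liminf_{n\to\infty}\frac{b\,N_n(\{e\})}{\log n}\ge\frac1{D_{\rm KL}(\bar w(e)\|\bar w(K))}.$$
By (1), $R(n)\ge\sum_{e>K}\Delta_e\,b\,N_n(\{e\})$, and the claim follows. ∎

### A.4. Proof of Theorem 4

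**Part (a).** Let $s=1/\sqrt{8\Delta}$, $r=\lceil\lambda+s\rceil$, and $d=2r-1$. Then $d\le2\lambda+1+1/\sqrt{2\Delta}$. We verify the condition of Lemma 2(a).

Fix $A\neq A^*$, and let $U=A\setminus A^*$ and $m=|U|$. By (1), $g(A)\ge g^*(1+m\Delta)$. If $m\le d$, then $z_d(U)=g(U)$ and the condition holds.

Suppose that $m\ge2r$. Let $\mathbf X=\sum_{e\in U}\mathbf w(e)$ and $a=r-\mathbb E\mathbf X\ge s$. We have $\operatorname{Var}\mathbf X\le\lambda$, and $(y-a)_+\le y^2/(4a)$ for all real $y$. So
$$\mathbb E(r-\mathbf X)_+=a+\mathbb E(\mathbf X-r)_+\le a+\frac{\lambda}{4a}\le a(1+2\lambda\Delta).$$
By Lemma 3 and $m\ge2\lambda+2s$,
$$\frac{g(A\cap A^*)\,z_d(U)}{g^*}\ge\frac{1+m\Delta}{1+2\lambda\Delta}\ge1+\frac{2s\Delta}{1+2\lambda\Delta}>1+\frac{\Delta}{3K}.$$
The last step uses $2s>0.7$ and $2\lambda\Delta\le2K\bar w(K+1)\Delta\le K/2$.

**Part (b).** Choose $d$ as follows. If $q\ge1/2$, let $d=K$. If $q<1/2$ and $Kq\ge4$, let $d=2\lfloor(\sqrt{Kq}-1)^2\rfloor$. Otherwise, let $d=1$. Whenever $q\le1/2$, we have $d\ge2Kq-4\sqrt{Kq}$.

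We claim that $z_{d-1}(U)=0$ for any set $U$ of $K$ of the $M$ items. This is trivial for $d=1$. Otherwise, Lemma 4 provides $(d-1)$-wise independent bits on $U$ with mean $q$ that are never all zero. Independently for each $e\in U$, overwrite its bit by one with probability $(\bar w(e)-q)/(1-q)$. The new bits are $(d-1)$-wise independent, have means $\bar w(e)$, and are never all zero. Now Lemma 2(b) applies with $m=K$ and $\varepsilon=g^*$. ∎

### A.5. Proof of Theorem 5

By definition, $d^*\le d$ if and only if $z(m,d)>(1-p)^m$ for all $1\le m\le K$.

**Part (a).** The union bound gives $z(m,1)\ge(1-mq)_+$. Equality is attained by $m$ consecutive arcs of length $q$ on a circle of length one. By the concavity of the logarithm, $(1-mq)_+^{1/m}$ is nonincreasing in $m$. So $d^*=1$ if and only if $1-Kq>(1-p)^K$.

**Parts (b) and (c).** The proof of Theorem 3 and the monotonicity of $\tau(\cdot)$ give
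$$(L/K-1)^{d^*}\le\tau\le6^K(L/K)^{d^*}.$$
We compare this with Theorem 4, where $\lambda=Kq$ and $M=L-K$, and let $L\to\infty$.

**Part (d).** For odd $d$, the Bonferroni inequalities and $mq\le m/K\le1$ give
$$z(m,d)\ge\sum_{j=0}^d(-1)^j\binom mjq^j\ge(1-q)^m-\binom m{d+1}q^{d+1}\ge(1-q)^m-\frac{m}{K(d+1)!}.$$
Also, $(1-q)^m-(1-p)^m\ge m\Delta(1-p)^{K-1}\ge m\delta/(3K)$. So $d^*\le d$ for every odd $d$ with $(d+1)!>3/\delta$.

Conversely, let $1\le d\le K$ and $\theta=((1-\delta)/d)^d$. Let $\pi$ be the binomial distribution with parameters $K$ and $q$, and put
$$\pi'_x=\pi_x-\theta\pi_0(-1)^x\binom dx .$$
For $x\le d$, we have $\pi_x/\pi_0\ge\binom dx(Kq/d)^x\ge\theta\binom dx$, so $\pi'\ge0$. A difference of order $d$ annihilates polynomials of lower degree. Hence $\pi'$ is a distribution with the same first $d-1$ moments as $\pi$.

Draw a size from $\pi'$, and make a uniformly random set of that size attractive. The probability that $j$ given items are all attractive is the expectation of a polynomial of degree $j$ in the size. So these weights are $(d-1)$-wise independent with mean $q$, and $z(K,d-1)\le(1-\theta)(1-q)^K$.

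Since $q<1/2$, we have $(1-p)^K\ge(1-2\delta)(1-q)^K$. Thus $d^*\ge d$ whenever $d\le K$ and $((1-\delta)/d)^d\ge2\delta$. The claim follows from the two bounds, $d^*\le K$, and Stirling's formula. ∎

## B. Technical Lemmas

### Proof of Lemma 1

If $A\in\mathcal F$, then $g(A)=u_{\mathcal F}(A)>g^*+\varepsilon$, and the claim is immediate. Suppose that $A\notin\mathcal F$.

Let $\nu$ be the signed measure on $\{0,1\}^A$ with $g_\nu(S)=g(S)-g_Q(S)$ for subsets $S$ of $A$ in $\mathcal F^+$, and $g_\nu(S)=0$ for the other subsets. By inclusion-exclusion, the vector whose set of zeros is $Z$ has mass
$$\sum_{Z\subseteq S\subseteq A}(-1)^{|S\setminus Z|}g_\nu(S)\ge-\mu\varepsilon .$$
The total mass is $g_\nu(\emptyset)=0$. So $Q'=(Q+\nu+\varepsilon P_A)/(1+\varepsilon)$ is a probability distribution, and it agrees with $\mathcal F$. Since $g_\nu(A)=0$,
$$g^*+\varepsilon<g_{Q'}(A)\le g_Q(A)+\varepsilon. \qquad ∎$$

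### Proof of Lemma 2

(a) Let $\mathcal F$ consist of all sets $S$ with $|S|\le K$ and $1\le|S\setminus A^*|\le d$. Then
$$|\mathcal F|\le2^K\sum_{j\le d}\frac{L^j}{j!}\le2^K(L/K)^d\sum_{j\ge0}\frac{K^j}{j!}\le6^K(L/K)^d .$$
Let $Q$ on $\{0,1\}^A$ agree with $\mathcal F$, and put $B=A\cap A^*$ and $U=A\setminus A^*$. For $S\subseteq U$ with $|S|\le d$, we have $g_Q(B\cup S)/g_Q(B)=g(S)$. So, given that no item of $B$ is attractive, the weights on $U$ are $d$-wise independent. Hence $g_Q(A)\ge g(B)z_d(U)>g^*+\varepsilon$.

(b) Let $|\mathcal F|<(|V|/K)^d$, and choose a uniformly random $U\subseteq V$ of size $m$. If $|S\setminus A^*|\ge d$, then $S\setminus A^*\subseteq U$ with probability at most $(K/|V|)^d$. So for some $U$, this happens for no $S\in\mathcal F$.

Let $B=\{1,\dots,K-m\}$ and $A=B\cup U$. Let $Q$ be the product of $P_B$ and a distribution that attains $z_{d-1}(U)$. Every member of $\mathcal F^+$ inside $A$ has at most $d-1$ items in $U$, so $Q$ agrees with $\mathcal F$. Since $g_Q(A)\le g^*-\varepsilon$, the family is not a $(-\varepsilon)$-certificate. ∎

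### Proof of Lemma 3

Write $q_e=\bar w(e)$. All expectations are under $P_U$. Let $\pi(S)$ be the probability that the set of attractive items in $U$ is exactly $S$, so that $\pi(\emptyset)=g(U)$. For $S\subseteq U$, define
$$\phi_S(w)=\prod_{e\in S}(q_e-w(e))\prod_{e\in U\setminus S}(1-q_e).$$
These functions are orthogonal, with $\mathbb E\phi_S^2=g(U)\pi(S)$ and $\phi_S(0)=\pi(S)$. The polynomial $H=\sum_S(r-|S|)_+\phi_S$ has degree at most $r-1$, and
$$H(0)=\mathbb E(r-\mathbf X)_+,\qquad\mathbb EH^2=g(U)\,\mathbb E(r-\mathbf X)_+^2 .$$

When $w(e)=1$, we have $\phi_{S\cup\{e\}}=-\phi_S$ for all $S\not\ni e$. So on this event, $H$ equals $\sum_{S\not\ni e,\,|S|<r}\phi_S$, which does not depend on $w(e)$. Therefore
$$\mathbb E[\mathbf w(e)H^2]=g(U)\,q_e(1-q_e)\Pr(\mathbf X-\mathbf w(e)<r)=g(U)\,\mathbb E[(q_e-\mathbf w(e))(r-\mathbf X)_+],$$
where the second equality follows by conditioning on the other weights. Summing over $e$ gives $\mathbb E[\mathbf XH^2]=g(U)\,\mathbb E[(\lambda-\mathbf X)(r-\mathbf X)_+]$. Hence
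$$\mathbb E[(1-\mathbf X)H^2]=g(U)\,(r-\lambda)\,\mathbb E(r-\mathbf X)_+ .$$

The polynomial $(1-\sum_ew(e))H(w)^2$ has degree at most $2r-1$. So it has the same expectation under every $(2r-1)$-wise independent distribution $Q$. It equals $H(0)^2$ at $w=0$ and is nonpositive elsewhere on $\{0,1\}^U$. Its expectation is therefore at most $H(0)^2g_Q(U)$, and we divide by $H(0)^2$. ∎

### Proof of Lemma 4

Let $q\ge1/2$. Subtract $(1-q)^m(-1)^{\sum_ew(e)}$ from the probability of each vector $w$ under the product distribution. All probabilities remain nonnegative, all marginals on $m-1$ bits are unchanged, and the zero vector gets probability zero.

Now let $q\le1/2$, $\lambda=mq\ge(\sqrt r+1)^2$, and $d=2r-1$. Note that $m\ge2\lambda>d+1$. Let $\mathbf X$ be binomial with parameters $m$ and $q$, and let $\pi_x=\Pr(\mathbf X=x)$. As in Appendix A.5, it suffices to find a distribution on $\{1,\dots,m\}$ with the same first $d$ moments as $\mathbf X$. So we show that $(\mathbb E\mathbf X,\dots,\mathbb E\mathbf X^d)$ satisfies every facet inequality of the $d$-dimensional polytope
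$$\operatorname{conv}\{(x,x^2,\dots,x^d):x=1,\dots,m\}.$$

**Step 1: The facets.** This step is Gale's evenness condition. A facet corresponds to a nonzero polynomial $F$ of degree at most $d$ that is nonnegative on $\{1,\dots,m\}$ and vanishes at $d$ of these points. We must show that $\mathbb EF(\mathbf X)\ge0$.

These $d$ points are all the roots of $F$, and they are simple. So a maximal run of consecutive roots that contains neither $1$ nor $m$ has even length. Since $d$ is odd, exactly one run has odd length, and it contains $1$ or $m$. We remove that endpoint and split the other roots into pairs $\{a_i,a_i+1\}$. With $h(x)=\prod_{i=1}^{r-1}(x-a_i)$, the polynomial $F$ is a positive multiple of
$$(m-x)\,h(x)h(x-1)\qquad\text{or}\qquad(x-1)\,h(x)h(x-1).$$
The product $h(x)h(x-1)$ is nonnegative at all integers. So the first polynomial is nonnegative on $\{0,\dots,m\}$, and only the second needs an argument.

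**Step 2: A spectral inequality.** Write $\|f\|^2=\mathbb Ef(\mathbf X)^2$ and define
$$\mathcal Lf(x)=q(m-x)\big(f(x)-f(x+1)\big)+(1-q)x\big(f(x)-f(x-1)\big).$$
Since $q(m-x)\pi_x=(1-q)(x+1)\pi_{x+1}$, this operator is self-adjoint with respect to $\pi$. The same identity gives
$$J(f):=\mathbb E[q(m-\mathbf X)f(\mathbf X)f(\mathbf X+1)]=\mathbb E[(1-q)\mathbf Xf(\mathbf X)f(\mathbf X-1)].$$
The operator maps $x^j$ to $jx^j$ plus terms of lower degree. So its eigenvalues on polynomials of degree at most $r-1$ are $0,\dots,r-1$. For any such polynomial $f$,
$$(r-1)\|f\|^2\ge\mathbb E[f(\mathbf X)\,\mathcal Lf(\mathbf X)]=\mathbb E\big[(\lambda+(1-2q)\mathbf X)f(\mathbf X)^2\big]-2J(f).$$
Let $b=\lambda-r+1$. Our assumption says that $b\ge2\sqrt\lambda$. Since $q\le1/2$, we obtain
$$2J(f)\ge b\,\|f\|^2. \tag{6}$$

**Step 3: The remaining facets.** Applying (6) to $h$, with the second form of $J$, gives
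$$\mathbb E[\mathbf Xh(\mathbf X)h(\mathbf X-1)]\ge\tfrac b2\|h\|^2 .$$
Next we apply (6) to $f(x)=h(x-1)$, with the first form of $J$. By $0\le q(m-\mathbf X)\le\lambda$ and the Cauchy–Schwarz inequality, $b\|f\|^2\le2\lambda\|f\|\|h\|$. Hence
$$\mathbb E[h(\mathbf X)h(\mathbf X-1)]\le\|h\|\|f\|\le\tfrac{2\lambda}b\|h\|^2 .$$
We subtract the two bounds and use $b^2\ge4\lambda$:
$$\mathbb E[(\mathbf X-1)h(\mathbf X)h(\mathbf X-1)]\ge\left(\frac b2-\frac{2\lambda}b\right)\|h\|^2\ge0. \qquad ∎$$
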